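# A short proof of the posterior bounds for survival analysis based on the Dirichlet process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mangili, Benavoli, de Campos and Zaffalon determined the extreme posterior inferences from right-censored data when the prior is a Dirichlet process of fixed strength and arbitrary base measure. We give a short proof of their bounds under their assumptions of non-informative censoring and no ties. We write the posterior survival curve as a finite product of ratios of random weights, and bound it for every value of the weights by one telescoping identity. This gives the sharp bounds for the moments and tail probabilities of the survival function at once. Moving the prior weight to the left in the same formula gives the extreme priors for comparing two independent populations. We also correct a closed form in the original statements and make precise their conservative two-sample bound.

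**Keywords:** Prior near-ignorance; Dirichlet process; Censored data; Coupling; Stochastic order.

## 1. Introduction

When few individuals remain at risk, a Bayesian estimate of a survival probability can depend strongly on the prior. One way to measure this dependence is to report the range of the inference over a class of priors. Mangili et al. [1] do so for the class of all Dirichlet processes of a given strength, called the IDP. Their main result, Theorem 1 of [1], gives the extreme posterior moments of the survival function and the priors that attain them. Their Theorems 2–6 treat tail probabilities and the probability $P(X<X')$ that one lifetime is shorter than another.

The Dirichlet process was introduced in [2], and its posterior moments under censoring were computed in [3]. The posterior belongs to the conjugate families of [4, 5, 6]. In particular, Lo [5] builds such posteriors from gamma processes, so the representation in our Lemma 2 is known in substance. Our direct proof of it combines Efron's redistribution to the right [7] with the device of processing censored observations in decreasing order, used in [8] for predictive distributions. For sets of priors, [9] treats censored data on a finite partition, and [10] treats the IDP without censoring, writing the posterior with random weights on the data and on the prior.

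Our first contribution is a proof of Theorems 1 and 2 of [1] from a single deterministic inequality, Lemma 1. The inequality holds for every value of the weights, so moments and probabilities need no separate optimizations. Our second contribution is to obtain the two-sample results from the same formula. Besides Ferguson's conjugacy theorem, we use only standard properties of gamma variables, and no result of [1]. The original proofs are in an online supplement that we have not been able to consult, so we make no line-by-line comparison with them.

## 2. Posterior bounds for survival probabilities from right-censored data

Let $P$ be the lifetime distribution on $\mathbb X=[0,\infty)$ and let $S(t)=P(t,\infty)$. We observe times $0<Z_1<\dots<Z_n$. The indicator $d_i$ is $1$ for a death at $Z_i$. It is $0$ for a censoring, which tells us that the lifetime lies in $A_i=[Z_i,\infty)$. Censoring is non-informative. For $t\ge0$, put
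$$r=\#\{i:Z_i\le t\},\qquad n_t^+=n-r,\qquad n_i=n-i+1,\qquad n_i^+=n-i .$$

Fix $s>0$. The IDP consists of the priors $\mathrm{Dp}(\alpha)$, where $\alpha$ is any measure on $\mathbb X$ of total mass $s$. By conjugacy for the deaths [2] and Bayes' rule for the censorings, the posterior is
$$\mathrm{Dp}(\beta)\ \text{ reweighted by }\prod_{d_i=0}P(A_i),\qquad\text{where }\ \beta=\alpha+\sum_{d_i=1}\delta_{Z_i}.$$
We write $\mathscr E_\alpha$ for posterior expectation.

This definition fails only when $d_n=0$ and $\alpha(A_n)=0$, since the weight is then zero. In this *exceptional case* we count $Z_n$ as a death. This is the limit of the posteriors for $\alpha+\varepsilon\delta_{Z_n}$ as $\varepsilon\downarrow0$, because under those priors a lifetime in $A_n$ equals $Z_n$.

Given numbers $H_0>H_1>\dots>H_n\ge0$ and a measure $\Gamma$ on $\mathbb X$ of total mass $g\in(0,\infty)$, define
$$K_\Gamma(t)=\frac{H_r+\Gamma(t,\infty)}{H_0+g}\prod_{i\le r,\ d_i=0}\frac{H_{i-1}+\Gamma(A_i)}{H_i+\Gamma(A_i)},\tag{1}$$
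read as $0$ when its first factor is $0$. Define also
$$U(t)=\prod_{i\le r,\ d_i=1}\frac{H_i+g}{H_{i-1}+g},\qquad L(t)=\frac{H_r}{H_r+g}\,U(t).\tag{2}$$
Empty products equal $1$. The curves $L$ and $U$ depend on $\Gamma$ only through $g$.

**Lemma 1.** *For all $t\ge0$, we have $L(t)\le K_\Gamma(t)\le U(t)$. The first inequality is an equality if $\Gamma$ is concentrated at $t$, and the second if $\Gamma$ is concentrated on $(t,\infty)$.* ■

A *gamma measure with shape $\alpha$* is a random measure that takes independent values on disjoint sets, its value on $A$ being a unit-scale gamma variable of shape $\alpha(A)$. Shape $0$ means the value $0$.

**Lemma 2.** *Let $W_1,\dots,W_n$ be independent standard exponential variables, and put $H_i=W_{i+1}+\dots+W_n$. Let $\Gamma$ be an independent gamma measure with shape $\alpha$. Then the process $K_\Gamma$ has the posterior law of $S$ under $\mathrm{Dp}(\alpha)$.* ■

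Unless stated otherwise, $K_\Gamma$, $L$ and $U$ are built from these random weights. Since $g$ has shape $s$, the law of $(L,U)$ does not depend on $\alpha$. All proofs are in Section 4.

### 2.1. Bounds for the survival curve

The following statement contains Theorems 1 and 2 of [1].

**Theorem 1.** *For every prior in the IDP and every $t\ge0$, the posterior law of $S(t)$ lies between the laws of $L(t)$ and $U(t)$ in the stochastic order. It equals the former for $\alpha=s\delta_t$, and the latter for $\alpha=s\delta_{X_0}$ with any $X_0>t$. These two priors therefore attain, for every integer $p\ge1$, the bounds*
$$
\begin{aligned}
\inf_\alpha\mathscr E_\alpha[S(t)^p]&=\prod_{j=0}^{p-1}\left[\frac{n_t^++j}{n_t^++s+j}\prod_{i\le r,\ d_i=1}\frac{n_i^++s+j}{n_i+s+j}\right],\\
\sup_\alpha\mathscr E_\alpha[S(t)^p]&=\prod_{j=0}^{p-1}\ \prod_{i\le r,\ d_i=1}\frac{n_i^++s+j}{n_i+s+j}.
\end{aligned}\tag{3}
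$$
*For every $a$, they also attain, respectively,*
$$\inf_\alpha\mathscr E_\alpha[I_{S(t)\ge a}]=\Pr(L(t)\ge a),\qquad \inf_\alpha\mathscr E_\alpha[I_{S(t)\le a}]=\Pr(U(t)\le a).\tag{4}$$
■

If only (3) is wanted, Lemma 2 can be skipped. The formula of Susarla and Van Ryzin [3], from which [1] starts, is
$$\mathscr E_\alpha[S(t)^p]=\prod_{j=0}^{p-1}\left[\frac{n_t^++j+\alpha(t,\infty)}{n+j+s}\prod_{i\le r,\ d_i=0}\frac{n_i+j+\alpha(A_i)}{n_i^++j+\alpha(A_i)}\right],\tag{5}$$
read as $0$ when $n_t^++\alpha(t,\infty)=0$. Its $j$-th bracket is (1) with $\Gamma=\alpha$ and $H_i=n-i+j$. Applying Lemma 1 to each bracket gives (3) and the extreme priors. We rederive (5) in Section 4.

For $s=1$, the variables $L(t)$ and $U(t)$ have the laws used in the beta product confidence procedure [11]; see [12, Eq. (11)]. For untied data, the IDP credible interval with $s=1$ is therefore that confidence interval.

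### 2.2. Bounds for the comparison of two curves

Consider two independent samples with no ties in the pooled data. Give their distributions $P_1,P_2$ independent priors $\mathrm{Dp}(\alpha_1),\mathrm{Dp}(\alpha_2)$ from the IDP, and let
$$\theta=P(X<X')=\int P_1[0,t)\,dP_2(t).$$
Subscripts $1$ and $2$ on $S$, $L$ and $U$ indicate the sample.

Let $\tilde X_1<\dots<\tilde X_q$ be the deaths in the first sample, with $\tilde X_0=0$. Let $y_1<\dots<y_m$ be the censoring times in the second, with $y_0=0$ and $y_{m+1}=\infty$. For $0\le k\le m$, choose $y_k^+>y_k$ so that $(y_k,y_k^+]$ contains no observation from either sample. Choose $Z_0$ larger than all observations and all $y_k^+$. For a probability vector $\pi=(\pi_0,\dots,\pi_m)$, put
$$\alpha_\pi=s\sum_{k=0}^m\pi_k\delta_{y_k^+}.$$
The next statement contains Theorems 3 and 4 of [1].

**Theorem 2.** *The posterior law of $\theta$ under $(\alpha_1,\alpha_2)$ is stochastically at least as large as under $(s\delta_{Z_0},\alpha_\pi)$, where $\pi_k=\alpha_2[y_k,y_{k+1})/s$. The infima over the IDP of the posterior mean of $\theta$ and of the posterior probability of $\theta>\frac12$ are each attained at a pair $(s\delta_{Z_0},\alpha_\pi)$, with possibly different $\pi$. For the mean, $\pi$ minimizes*
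$$\mathscr E_{s\delta_{Z_0},\alpha_\pi}[\theta]=\sum_{i=1}^q\left(\overline{\mathscr E}[S_1(\tilde X_{i-1})]-\overline{\mathscr E}[S_1(\tilde X_i)]\right)\mathscr E_{\alpha_\pi}[S_2(\tilde X_i)].\tag{6}$$
*Here $\overline{\mathscr E}$ is the upper bound in (3), and the last factor is given by (5), both with $p=1$.* ■

Theorem 3 of [1] also derives the last factor from (5), but the product printed there is incorrect. Suppose the second sample has a censoring at $1$ and a death at $2$, and put all prior mass just after $1$. The posterior mean of $S_2(3/2)$ is $1/(1+s)$, as (5) gives. The printed product gives $1$, or $2/(2+s)$ if the atom is placed exactly at $1$.

Theorems 5 and 6 of [1] are the two parts of the following corollary.

**Corollary 1.** *(a) With independent weights for the two samples, every pair of priors in the IDP satisfies*
$$\Pr\left(\int L_2\,d(-U_1)>\tfrac12\right)\le\mathscr E_{\alpha_1,\alpha_2}\left[I_{\theta>1/2}\right]\le1-\Pr\left(\int L_1\,d(-U_2)>\tfrac12\right).$$
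*(b) Without censoring, the priors that give the lower and upper posterior means of $\theta$ also give, respectively, the lower and upper posterior probabilities of $\theta>\frac12$.* ■

In [1], the lower process in (a) is described only through its marginal laws. We take it to be $L$, and some such choice is necessary. To see this, let $s<1$, and let the first sample consist of $n$ deaths, all preceding the single death that forms the second sample. Under the priors of Theorem 2 we have $\theta\le B$ with $B\sim\mathrm{Beta}(1,s)$, so the lower probability is at most $2^{-s}$. If the values $L_2(\tilde X_i)=B$ were replaced by independent copies, the first integral would tend in probability to $1/(1+s)>\frac12$. The bound would then fail for large $n$.

## 3. Conclusions

Formula (1) shows where the extreme priors come from. Prior weight after $t$ raises its first factor, while prior weight still at risk at an earlier censoring lowers the corresponding factor of the product. Weight at $t$ is worst in both respects, which gives the lower curve. Telescoping shows that weight after $t$ is best. Between two censorings the position of the weight affects only the first factor, which gives the atoms of Theorem 2.

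## 4. Supplementary material: proofs

We use two standard facts; see [2].

**(G)** If $G$ is a gamma measure with shape $\beta$ and $\beta(A)>0$, then $G(A)$, $G|_A/G(A)$ and $G|_{A^c}$ are independent. The second has law $\mathrm{Dp}(\beta|_A)$.

**(B)** Let $T_0\ge\dots\ge T_k$ be sums of independent unit-scale gamma variables, each obtained from the previous sum by dropping terms. Let $a_0\ge\dots\ge a_k$ be their shapes, with $a_{k-1}>0$. Then the ratios $T_l/T_{l-1}$ are independent, possibly degenerate, beta variables, and
$$E[(T_l/T_{l-1})^p]=\prod_{j=0}^{p-1}\frac{a_l+j}{a_{l-1}+j}.$$

**Proof of Lemma 1.** Put $x=\Gamma(t,\infty)$. If $H_r+x=0$, then $K_\Gamma(t)=L(t)=0$ and we are done. Otherwise, for $x\le u\le g$, telescoping over all $i\le r$ gives
$$f(u):=(H_r+u)\prod_{i\le r,\ d_i=0}\frac{H_{i-1}+u}{H_i+u}=(H_0+u)\prod_{i\le r,\ d_i=1}\frac{H_i+u}{H_{i-1}+u}.$$
The second expression shows that $f$ increases and that $f(g)=(H_0+g)U(t)$. Each ratio in the first expression decreases in $u$, and $x\le\Gamma(A_i)\le g$ for $i\le r$. Hence
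$$\frac{H_r}{H_r+g}f(g)\le(H_0+g)K_\Gamma(t)\le f(x)\le f(g).$$
Divide by $H_0+g$. If $\Gamma$ is concentrated at $t$, then $x=0$ and $\Gamma(A_i)=g$ for $i\le r$, giving equality on the left. If $x=g$, there is equality on the right. ■

**Proof of Lemma 2.** In the exceptional case, change $d_n$ to $1$. This does not alter (1), since $d_n$ does not appear for $t<Z_n$ and the first factor vanishes for $t\ge Z_n$. We may thus assume that $\beta(A_i)>0$ for every censored $i$.

The measure $G=\Gamma+\sum_{d_i=1}W_i\delta_{Z_i}$ is gamma with shape $\beta$. By (G), $G/G(\mathbb X)$ has law $\mathrm{Dp}(\beta)$ and is independent of $G(\mathbb X)$. So the posterior is obtained by reweighting the law of $G$ by $\prod_{d_i=0}G(A_i)$ and then normalizing $G$.

Introduce these factors one at a time, in decreasing order of $i$. Suppose that $c$ have been introduced and that the next is $T=G(A_i)$. Before any reweighting, (G) says that $T$ is independent of the pair $R=(G|_{A_i}/T,\ G|_{A_i^c})$. The previous factors concern subsets of $A_i$, so their product is $T^c$ times a function of $R$. Under the current law, $T$ is therefore still independent of $R$, and is gamma with shape $\beta(A_i)+c$. The new factor $T$ raises this shape by one and leaves the law of $R$ unchanged. Adding the independent variable $W_i$ to $T$ has exactly the same effect.

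Thus the reweighted measure can be constructed from $G$ as follows: for each censored $i$, in decreasing order, rescale the current measure on $A_i$ so that its mass there increases by $W_i$.

Just before step $i$, the mass of $A_i$ is $H_i+\Gamma(A_i)$. The scale factor is therefore the $i$-th ratio in (1). The steps with $i>r$ bring the mass of $(t,\infty)$ to $H_r+\Gamma(t,\infty)$, and each remaining step multiplies it by its scale factor. The final total mass is $H_0+g$. Normalizing gives (1), simultaneously for all $t$. ■

**Proof of Theorem 1.** The stochastic bounds and their attainment follow from the two lemmas, because $\Gamma$ is concentrated wherever $\alpha$ is. This proves (4). For (3), apply (B) to
$$H_0+g\ \ge\ H_1+g\ \ge\ \dots\ \ge\ H_r+g\ \ge\ H_r,$$
whose shapes are $n+s,\ n-1+s,\ \dots,\ n_t^++s,\ n_t^+$. The factors in (2) are among the successive ratios, and multiplying their $p$-th moments gives (3). ■

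**Proof of (5).** If $n_t^++\alpha(t,\infty)=0$, both sides vanish. Otherwise form a list starting with $H_0+g$. For each censored $i\le r$, in increasing order, append $H_{i-1}+\Gamma(A_i)$ and then $H_i+\Gamma(A_i)$. End with $H_r+\Gamma(t,\infty)$. Fact (B) applies to this list, and (1) is the product of its first, third, fifth, … successive ratios. ■

**Proof of Theorem 2.** Realize the two posteriors by Lemma 2 with independent weights. Let $\Gamma$ and $K$ refer to the second sample. Put $D_i=U_1(\tilde X_{i-1})-U_1(\tilde X_i)\ge0$. Lemma 1 gives $P_1[0,t)\ge\sum_{\tilde X_i<t}D_i$, and integrating against $P_2$ yields
$$\theta\ \ge\ \sum_iD_i\,K_\Gamma(\tilde X_i).\tag{7}$$

Let $\Gamma^*$ be obtained by moving the mass of $\Gamma$ in each interval $[y_k,y_{k+1})$ to $y_k^+$. It is a gamma measure with shape $\alpha_\pi$. The move preserves $g$ and every $\Gamma[y_k,\infty)$. It cannot increase $\Gamma(\tilde X_i,\infty)$, since $y_k^+>\tilde X_i$ implies $y_k>\tilde X_i$. By (1),
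$$\theta\ \ge\ \theta_\pi:=\sum_iD_i\,K_{\Gamma^*}(\tilde X_i).\tag{8}$$
The law of $\theta_\pi$ depends on the priors only through $\pi$. Under $(s\delta_{Z_0},\alpha_\pi)$ we have $\Gamma^*=\Gamma$, the curve $S_1$ equals $U_1$ on $[0,Z_0)$, and $P_2$ is concentrated on $[0,Z_0)$. So (7) and (8) are then equalities. This proves the stochastic comparison. Taking expectations in (8) and using the independence of the samples gives (6).

It remains to show that the minima over $\pi$ exist. The terms of $\theta_\pi$ with $\tilde X_i$ beyond the last observation of the second sample vanish. In the other terms $H_r>0$, so they are continuous functions of the masses $\Gamma^*\{y_k^+\}$. These masses are independent gamma variables with shapes $s\pi_k$. The law of $\theta_\pi\in[0,1]$ is thus weakly continuous in $\pi$. Its mean is continuous and $\Pr(\theta_\pi>\frac12)$ is lower semicontinuous, so both attain their minima on the simplex. ■

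**Proof of Corollary 1.** Let $\theta'=P(X'<X)$, so that $\theta\le1-\theta'$.

(a) By (7) and Lemma 1,
$$\theta\ge\sum_iD_iL_2(\tilde X_i)=\int L_2\,d(-U_1).$$
This is the lower bound. Exchanging the samples gives $\theta'\ge\int L_1\,d(-U_2)$. The upper bound follows because $\theta>\frac12$ and $\theta'>\frac12$ are incompatible.

(b) Without censoring, $m=0$ and there is only one vector $\pi$. By Theorem 2, a single pair of priors makes $\theta$ stochastically smallest. Exchanging the samples gives a pair that makes $\theta'$ stochastically smallest. Under that pair, $P_1$ and $P_2$ have no common atom, so $\theta=1-\theta'$ and $\theta$ is stochastically largest. Finally, stochastically ordered laws on $[0,1]$ with equal means coincide. Any pair attaining an extreme mean therefore attains the corresponding extreme probability. ■
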